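# Tight Prefix-Competitive Ratios for Preemptive FIFO Buffer Management

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how closely a preemptive FIFO buffer of capacity $B$ can track the optimum *at every time step*. An algorithm has *prefix ratio* at most $R$ if, for every $t$, the value it has transmitted by step $t$ is at least a $1/R$ fraction of the most that any schedule could have transmitted by then. Comparisons of such running totals drive the learning-augmented algorithm of Hsieh and Liang, but classical competitive analysis does not bound their ratio.

We show that the optimal deterministic prefix ratio is exactly $(1+\sqrt{4B-3})/2$ for every $B$, and that the optimal randomized prefix ratio is $(1/\pi+o(1))\ln B$. When all packets arrive in one step, the optimal randomized ratio is exactly the Landau constant $\sum_{j<B}\binom{2j}{j}^2 16^{-j}$. Our algorithms are online and use no predictions, while our lower bounds hold even if the whole input is known in advance. Perfect predictions therefore improve neither the deterministic ratio nor the leading term of the randomized ratio.

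## 1 Introduction

A Quality of Service switch stores packets of different values in a bounded buffer and forwards them in arrival order. Its buffer policy is normally judged after the arrivals have ended and the buffer has drained. By this standard, Preemptive Greedy (PG) is $\sqrt3$-competitive [7]. A policy may also be judged while it is running, because the link fails or because a monitor must decide whether to replace it. Only the packets already transmitted count then.

Hsieh and Liang [11] build such a monitor. Their learning-augmented algorithm compares its running total with those of a predicted schedule and of a simulated copy of PG. If it falls behind, it clears its buffer and switches to PG. Their robustness proof [11, Theorem 14] uses the inequality
$$v(\mathrm{OPT}_{<t}(\sigma))\le\sqrt3\, v(\mathrm{PG}_{<t}(\sigma)).$$
For bounded packet values, this holds up to an additive term proportional to $B$ times the largest value, which suffices for an asymptotic guarantee. In general it fails. If $B\ge3$ and packets of values $1,1,H$ arrive together, PG first transmits a packet of value $1$, however large $H$ is. An optimal schedule that foresees a more valuable burst in the next step transmits $H$.

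This raises the question that we study: *what is the best factor for which some algorithm satisfies such an inequality at all times, and do predictions improve it?* The obstacle is the FIFO order. Delivering a valuable packet early requires discarding everything ahead of it, and those packets may be needed later.

### 1.1 Our Results

- We determine the deterministic prefix ratio for every capacity. It equals $R_B=(1+\sqrt{4B-3})/2$ and is attained by a memoryless online algorithm (Theorems 4 and 5). In particular, for $B\ge3$ no deterministic replacement for PG satisfies the inequality above.

- We give a randomized online algorithm with prefix ratio $\frac1\pi\ln B+O(\sqrt{\log B\log\log B})$ (Theorem 16). No algorithm, even with perfect predictions, beats the Landau constant $L_B=\frac1\pi\ln B+O(1)$ (Theorem 6). Reaching the constant $1/\pi$ requires using the numerical values of packets, since comparisons alone cannot beat $\log_4(B/2)$.

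- We prove a sharp convolution inequality for monotone sequences (Proposition 10). It shows that $L_B$ is the exact randomized ratio for a single burst (Theorem 11), and a variant of it supplies the probabilities for the general algorithm.

- We show that a randomized algorithm can combine a constant competitive ratio with a prefix ratio of $O(\log B)$. Every deterministic algorithm with a constant competitive ratio has prefix ratio $\Omega(B)$ (Corollary 17).

**Table 1.** Prefix ratios proved in this paper. A dash means that no bound is claimed.

| Algorithms | Inputs | Upper bound | Lower bound |
|---|---|---|---|
| Deterministic | Arbitrary | $R_B$ | $R_B$ |
| Randomized | Single burst | $L_B$ | $L_B$ |
| Randomized | Arbitrary | $(1+o(1))L_B$ | $L_B$ |
| Randomized, comparison-based | Arbitrary | – | $\log_4(B/2)$ |

### 1.2 Related Work

**The FIFO Buffer Management Problem.** Kesselman et al. [12] proved that Greedy is 2-competitive. Kesselman, Mansour and van Stee [13] introduced PG and proved a deterministic lower bound of $1.419$. Englert and Westermann [7] obtained the bound $\sqrt3$, and Andelman [1] studied randomized policies. These results concern final totals. To our knowledge, the prefix ratio has not been studied.

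We borrow two ideas from this area. Our deterministic rule is a FIFO counterpart of the threshold rules for packets with deadlines [12, 4]. Counting the packets above each value threshold is in the spirit of the zero-one principle of Azar and Richter [2].

**Running Totals and Unknown Horizons.** Before [11], Liang, Stein and Wei [15] used per-step ratios in learning-augmented packet scheduling. Fiat, Mansour and Nadav [8] and Gafni and Yaish [9] studied packets that lose value at a known rate. Hassin and Rubinstein [10] sought one matching that is good for every cardinality bound. Balseiro, Kroer and Kumar [3] proved nearly tight logarithmic bounds for resource allocation with an uncertain horizon. Their bounds depend on the range of possible horizons, whereas ours depend only on the capacity. The randomly shifted thresholds in our Algorithm 2 are a standard form of randomized doubling [5].

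**Landau Constants and Convolutions.** The constants $L_n$ come from Landau's work on bounded power series [14]. Dvijotham et al. [6] showed that they also give the least error of a lower-triangular Toeplitz mechanism for private counting. Schinzel and Schmidt [17] conjectured that the profile $x^{-1/2}$ is extremal for an autoconvolution problem, and Matolcsi and Vinuesa [16] disproved this. Proposition 9 shows that a discrete statement of the same kind holds for monotone sequences.

## 2 Preliminaries

### 2.1 Problem Definition

The buffer holds at most $B$ packets and is initially empty. An input $\sigma$ consists of finitely many packets, each with an arrival step and a value $v(p)>0$. Each step $t=1,2,\dots$ has two phases.

1. **Arrival Phase.** Packets arrive one at a time. Each is rejected or appended to the buffer.
2. **Transmission Phase.** The head packet, if there is one, is transmitted.

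Buffered packets may be discarded at any time, including between the two phases. A *single burst* is an input whose packets all arrive in step 1.

### 2.2 Notation

We write $[n]=\{1,\dots,n\}$, and $v(X)$ for the total value of a set $X$ of packets. Following [11], $v(\mathrm{ALG}_{\le t}(\sigma))$ is the value that ALG transmits in steps $1,\dots,t$. We omit $\sigma$ when it is clear. Packets are *ranked* by value, with ties resolved in favor of the earlier arrival.

We identify a set $S$ of packets with the schedule that accepts exactly $S$ and never discards. The set is *$t$-feasible* if this schedule respects the capacity and transmits all of $S$ by step $t$.

**Fact 1.** *Let $S$ be a subset of the packets that some schedule transmits by step $t$. Then $S$ is $t$-feasible, and its buffer is always contained in the buffer of that schedule.*

*Proof.* Under $S$, a packet leaves in its arrival step or one step after its predecessor, whichever is later. By induction, no packet leaves later than in the original schedule. ∎

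For $\theta>0$, let $S_\theta=\{p\in S:v(p)\ge\theta\}$, so that $v(S)=\int_0^\infty|S_\theta|\,d\theta$. When $\theta$ is fixed, packets of value at least $\theta$ are called *heavy*.

### 2.3 Performance Metrics

Let $Q_t(\sigma)$ be the largest value of a $t$-feasible set, with $Q_0=0$. It is non-decreasing in $t$, and an online algorithm can compute it after the arrival phase of step $t$.

**Definition 2 (Prefix Ratio).** The prefix ratio of ALG is the least $R$ such that
$$Q_t(\sigma)\le R\cdot\mathbb E\big[v(\mathrm{ALG}_{\le t}(\sigma))\big]\qquad\text{for all }\sigma\text{ and }t.$$
Here $\sigma$ and $t$ do not depend on the random choices. An algorithm is *clairvoyant* if it receives $\sigma$ in advance, that is, if it has a perfect prediction.

**Remark 3.** The definition has three equivalent readings.

- For online algorithms, $Q_t$ may be replaced by the running total $v(\mathrm{OPT}_{\le t})$ of a schedule that maximizes the final total. Clearly $v(\mathrm{OPT}_{\le t})\le Q_t$. Conversely, replace all arrivals after step $t$ by $B$ sufficiently valuable packets in step $t+1$. Then OPT transmits no older packet after step $t$, so $v(\mathrm{OPT}_{\le t})=Q_t$. The first $t$ steps of the algorithm are unchanged.
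- By summation by parts, prefix ratio at most $R$ means being $R$-competitive under all non-increasing, non-negative time discounts simultaneously.
- Allowing an additive constant that is independent of the packet values changes none of our bounds, because the lower-bound inputs can be scaled.

### 2.4 The Landau Constants

Define
$$a_j=\binom{2j}{j}4^{-j},\qquad A_k=\sum_{j=0}^{k-1}a_j,\qquad L_n=\sum_{j=0}^{n-1}a_j^2 .$$
Thus $L_1=1$, $L_2=5/4$ and $L_3=89/64$. The sequence $(a_j)$ is decreasing and has generating function $(1-x)^{-1/2}$. This and Wallis's inequalities give
$$\sum_{i=0}^k a_ia_{k-i}=1,\qquad A_k=2ka_k,\qquad \frac1{\pi(k+1)}\le a_k^2\le\frac1{\pi k},\tag{1}$$
where the last upper bound is for $k\ge1$. Hence $L_n=\frac1\pi\ln n+O(1)$ and $A_k^2\le4k/\pi$.

Throughout, $K=2^{20}$. Since $\sum_{Y=n+1}^{2n}1/Y\ge1/2$, we have
$$\sum_{Y=n+1}^{Kn}a_{Y-1}^2\ge\frac{20}{2\pi}>3\qquad\text{for all }n\ge1.\tag{2}$$

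## 3 Algorithms

We first settle the deterministic case with a simple threshold rule. We then bound what randomization can achieve and present an algorithm that meets this bound asymptotically.

### 3.1 An Optimal Deterministic Algorithm

The number $R_B=(1+\sqrt{4B-3})/2$ satisfies $R_B=1+(B-1)/R_B$.

> **Algorithm 1: Threshold Rule.** In each step $t$:
>
> 1. Accept each arriving packet. On overflow, discard the lowest-ranked packet, which may be the new one.
> 2. After the arrivals, let $h_t$ be the largest value in the buffer, or $0$ if it is empty.
> 3. While the head packet has value less than $h_t/R_B$, discard it.
> 4. Transmit the head packet.

**Theorem 4.** *Algorithm 1 has prefix ratio at most $R_B$.*

*Proof.* Write $R=R_B$. Fix $t$, a $t$-feasible set $S$ of value $Q_t$, and $\theta>0$.

Call step $s$ a *peak* if the algorithm transmits a packet of value $h_s$, and call it *high* if $h_s\ge R\theta$. If $s$ is not a peak, then $h_{s+1}\ge h_s$. Therefore every maximal run of consecutive high steps ends with a peak. Call $s$ *missed* if $h_s<\theta$ and the schedule $S_\theta$ transmits in step $s$.

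At any moment, let the *deficit* be the number of packets held by $S_\theta$ minus the number of heavy packets held by the algorithm, or $0$ if this difference is negative. The deficit starts at $0$ and has the following properties.

- It is at most $B-1$ at the end of every step.
- Arrivals do not increase it. A light arrival changes neither count. A heavy arrival raises the algorithm's count unless that count is already $B$.
- It does not increase in a step that is not high. Line 3 then discards no heavy packet, and $S_\theta$ transmits whenever its buffer is non-empty.
- It drops by at least one in a missed step, since the algorithm holds no heavy packet after the arrivals.

So the deficit rises by at most $B-1$ over each maximal run of high steps and never rises elsewhere. Missed steps are not high. Considering the deficit just after the last missed step, we find that the number of missed steps is at most $B-1$ times the number of high peaks in $[t]$. Hence
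$$|S_\theta|\le\#\{s\le t:h_s\ge\theta\}+(B-1)\,\#\{s\le t: s\text{ is a peak},\ h_s\ge R\theta\}.$$
Integrating over $\theta$ gives
$$Q_t\le\sum_{\substack{s\le t\\ \text{not a peak}}}h_s+\Big(1+\frac{B-1}{R}\Big)\sum_{\substack{s\le t\\ \text{peak}}}h_s .$$
The algorithm transmits $h_s$ at a peak and at least $h_s/R$ in every other step. The right-hand side is therefore at most $R\cdot v(\mathrm{ALG}_{\le t})$. ∎

**Theorem 5.** *Every deterministic algorithm, even a clairvoyant one, has prefix ratio at least $R_B$.*

*Proof.* Take a single burst of $B-1$ packets of value $1$ followed by one packet of value $R_B$. Then $Q_1=R_B$ and $Q_B=B-1+R_B=R_B^2$. If the algorithm transmits the last packet in step 1, it has discarded all the others, and its ratio at $t=B$ is $R_B$. Otherwise its ratio at $t=1$ is at least $R_B$. ∎

### 3.2 The Limits of Randomization

An algorithm is *comparison-based* if it uses packet values only through their relative order.

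**Theorem 6.** *Every randomized algorithm, even a clairvoyant one, has prefix ratio at least $L_B$. Every comparison-based randomized algorithm has prefix ratio at least $\log_4(B/2)$. Both bounds hold on single bursts.*

*Proof.* Consider a burst of $B$ packets in strictly increasing order of value, and a run that transmits $y$ packets in total. Its $i$-th transmitted packet leaves in step $i$ or later, and at least $y-i$ packets are more valuable than it.

For the first bound, use the values $a_{B-1},\dots,a_1,a_0$. Then $Q_t=A_t$ for $t\le B$. Put $\lambda_t=a_{t-1}-a_t$ for $t<B$ and $\lambda_B=a_{B-1}$, so that $\sum_{t=i}^B\lambda_t=a_{i-1}$. By (1), every run satisfies
$$\sum_{t=1}^B\lambda_t\,v(\mathrm{ALG}_{\le t})\le\sum_{i=1}^y a_{i-1}a_{y-i}\le1,\qquad\text{whereas}\qquad\sum_{t=1}^B\lambda_tQ_t=L_B .$$
Taking expectations proves the bound.

A comparison-based algorithm has the same distribution of runs on all increasing bursts. Fix $k\in[B]$, and let the last $k$ values tend to $1$ and the others to $0$. In the limit $Q_k=k$, and the $i$-th transmitted packet contributes by step $k$ only if $y-k<i\le k$. A prefix ratio $R$ therefore satisfies
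$$k\le R\cdot\mathbb E[g_k(y)],\qquad g_k(y)=\max\{0,\min\{y,2k-y\}\}.$$
For every $y\ge1$,
$$\sum_{k\ge1}\frac{g_k(y)}{k(k+1)}\le\int_{y/2}^{y}\frac{2x-y}{x^2}\,dx+\sum_{k\ge y}\frac{y}{k(k+1)}=\ln4 .$$
Hence $R\ln4\ge\sum_{k=1}^B\frac1{k+1}\ge\ln(B/2)$. ∎

### 3.3 An Asymptotically Optimal Randomized Algorithm

Assume $B\ge16$, and let
$$\Lambda=\Big\lceil\exp\sqrt{\ln B\,\ln\ln B}\Big\rceil .$$
We divide time into *epochs*, within which $Q_t$ grows by a factor of less than $\Lambda$. The algorithm plays one randomly chosen role throughout.

- A **main role** serves the packets that have arrived by the first step of the current epoch, treating them as one burst. These roles receive almost all of the probability.
- A **helper role** serves the packets that arrive later in the epoch. Few helpers are needed, because $Q_t$ stays within a limited range.

Both roles are built from one policy with parameters $Y\in[B]$ and $M\in(0,\infty]$. It tentatively appends each arriving packet. It then repeatedly discards the lowest-ranked packet, as long as the *other* packets number at least $Y$ or have total value at least $M$. We call this policy $\mathrm{Greedy}(Y)$ when $M=\infty$, and $\mathrm{Cap}(M)$ when $Y=B$.

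**The Partial-Clearing Strategy.** Let $v_1\ge\dots\ge v_n\ge0$. Write $V(k)=v_1+\dots+v_k$, with $V(k)=0$ for $k\le0$. A buffer that retains the best $y$ of these values transmits at least $V(y)-V(y-s)$ in $s$ steps, whatever their order. The next lemma chooses $y$ at random so as to serve all $s$ at once. Part (b) does so for a family of buffers in which buffer $Y$ holds at most $Y$ packets. The proof is in Section 4.1.

**Lemma 7 (Retention Lemma).**

*(a) There is a distribution $\mu$ on $[n]$ such that, for all $s\ge1$,*
$$L_n\cdot\mathbb E_{y\sim\mu}[V(y)-V(y-s)]\ge V(\min\{s,n\}).$$

*(b) There are distributions $\mu_Y$ on $[\min\{Y,n\}]$, for $Y\in[Kn]$, such that, for all $s\ge1$,*
$$\sum_{Y=1}^{Kn}a_{Y-1}^2\,\mathbb E_{y\sim\mu_Y}[V(y)-V(y-s)]\ge V(\min\{s,n\}).$$

These distributions solve finite linear programs. We fix one solution for each sequence $(v_i)$.

**The Helper Policies.** For $z>0$, set
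$$I=\big\lceil\log_2\big(\Lambda^2(1+\ln B)\big)\big\rceil,\qquad M_i=\frac{2^{i-2}z}{\Lambda(1+\ln B)},\qquad\mathcal Y=\{\min\{B,\Lambda^i\}:i=0,1,2,\dots\}.$$
Let $H^1(z),\dots,H^N(z)$ list the policies $\mathrm{Cap}(M_i)$ for $i\in[I]$ and $\mathrm{Greedy}(Y)$ for $Y\in\mathcal Y$. Their number $N=I+|\mathcal Y|$ does not depend on $z$, and $N=O(\sqrt{\log B\log\log B})$. The next lemma is proved in Section 4.2.

**Lemma 8 (Helper Lemma).** *For every input and every $t$ with $Q_t\le\Lambda z$,*
$$Q_t\le z+12\sum_{i=1}^N v\big(H^i(z)_{\le t}\big).$$

> **Algorithm 2: Randomized Partial Clearing.**
>
> 1. Draw $\xi$ uniformly from $[0,1)$, and put $z_j=\Lambda^{j+\xi}$ for $j\in\mathbb Z$. *Epoch $j$* consists of the steps $t$ with $z_j\le Q_t<z_{j+1}$.
> 2. Let $W=L_{KB}+12N$. Independently of $\xi$, choose main role $Y\in[KB]$ with probability $a_{Y-1}^2/W$, or helper role $i\in[N]$ with probability $12/W$.
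> 3. **Main role $Y$.** Run $\mathrm{Greedy}(\min\{Y,B\})$. In the first step of each non-empty epoch $j$, do the following between the two phases.
>    - Let $v_1\ge v_2\ge\cdots$ be the values of *all* packets that have arrived so far, padded with zeros. Let $V$ denote their partial sums.
>    - Let $n$ be the largest integer in $[B]$ with $V(n)<z_{j+1}$.
>    - If $Y\le Kn$, draw $y$ from the distribution $\mu_Y$ of Lemma 7(b) for $v_1,\dots,v_n$. Discard all but the $y$ highest-ranked packets in the buffer.
> 4. **Helper role $i$.** Initially reject all packets. In the first step of each non-empty epoch $j$, clear the buffer between the two phases. From the next step on, run a fresh copy of $H^i(z_j)$.

The algorithm is online, because the epoch of a step is known after its arrival phase. The integer $n$ exists because $V(1)\le Q_r<z_{j+1}$ in the first step $r$ of epoch $j$.

## 4 Analysis of Algorithm 2

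We prove Lemmas 7 and 8 in turn, and then combine them.

### 4.1 Analysis of the Partial-Clearing Strategy

We first show that $(a_j)$ has the largest partial sums among monotone sequences whose autoconvolution is at most $1$. The proof uses the standard positivity of renewal sequences.

**Proposition 9.** *Let $u_1\ge\dots\ge u_k\ge0$ satisfy $\sum_{i=1}^yu_iu_{y+1-i}\le m$ for all $y\in[k]$. Then $u_1+\dots+u_k\le\sqrt m\,A_k$.*

*Proof.* If $m=0$, then all $u_i$ vanish. Otherwise scale so that $m=1$. We work with power series modulo $x^k$. Let $u(x)=\sum_{j<k}u_{j+1}x^j$ and $a(x)=\sum_{j<k}a_jx^j$. By (1) and the hypothesis, $a^2-u^2$ has non-negative coefficients.

The coefficients of $a+u$ are non-increasing. Hence $(1-x)(a+u)=(1+u_1)(1-g)$, where $g$ has non-negative coefficients and no constant term. It follows that
$$\frac{a-u}{1-x}=\frac{a^2-u^2}{(1-x)(a+u)}=\frac{a^2-u^2}{1+u_1}\sum_{j\ge0}g^j$$
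has non-negative coefficients. Its coefficient of $x^{k-1}$ is $A_k-(u_1+\dots+u_k)$. ∎

**Proposition 10.** *Let $v_1,\dots,v_n$ and $w_1,\dots,w_n$ be non-negative and non-increasing, and let*
$$m_k=\max_{y\in[k]}\sum_{i=1}^yw_iv_{y+1-i}.$$
*Then*
$$\text{(a)}\quad\sum_{i=1}^nv_iw_i\le L_nm_n,\qquad\qquad\text{(b)}\quad\sum_{i=1}^nv_iw_i\le\sum_{k=1}^na_{k-1}^2m_k+3m_n .$$

*Proof.* Put $u_i=\sqrt{v_iw_i}$ and $U_k=u_1+\dots+u_k$. The sequence $(u_i)$ is non-increasing, and $2u_iu_j\le w_iv_j+w_jv_i$. Summing over $i+j=y+1$ and applying Proposition 9 gives $U_k\le\sqrt{m_k}\,A_k$ for every $k$.

Suppose that a sequence $(b_i)$ satisfies $b_1+\dots+b_k\ge U_k$ for all $k\in[n]$. Summation by parts gives $\sum u_i^2\le\sum u_ib_i$. By the Cauchy–Schwarz inequality,
$$\sum_{i=1}^n v_iw_i=\sum_{i=1}^n u_i^2\le\sum_{i=1}^n b_i^2.\tag{3}$$
Choosing $b_k=\sqrt{m_n}\,a_{k-1}$ proves (a).

For (b), let $\rho_0=0$ and $\rho_k=\max_{j\in[k]}U_j/A_j$, so that $\rho_k^2\le m_k$. Choose
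$$b_k=\rho_kA_k-\rho_{k-1}A_{k-1}=\rho_ka_{k-1}+(\rho_k-\rho_{k-1})A_{k-1}.$$
The partial sums are $\rho_kA_k\ge U_k$, so (3) applies. If $\rho_k>\rho_{k-1}$, then $\rho_kA_k=U_k$, and therefore
$$b_k\le U_k-U_{k-1}=u_k\le \frac{U_k}{k}\le\frac{\rho_nA_k}{k} .$$
In this case
$$b_k^2-\rho_k^2a_{k-1}^2\le2b_k(\rho_k-\rho_{k-1})A_{k-1}\le\frac{2A_k^2}{k}\rho_n(\rho_k-\rho_{k-1})\le\frac8\pi\rho_n(\rho_k-\rho_{k-1}).$$
If $\rho_k=\rho_{k-1}$, both ends of this chain are zero. Summing over $k$ gives $\sum b_k^2\le\sum a_{k-1}^2m_k+\frac8\pi m_n$, which proves (b). ∎

By (1), part (a) holds with equality for $v_i=w_i=a_{i-1}$.

*Proof of Lemma 7.* The constraints for $s>n$ coincide with the constraint for $s=n$. By the minimax theorem, it suffices to show that each convex combination of the constraints for $s\in[n]$ can be satisfied.

Let $\lambda_1,\dots,\lambda_n$ be the coefficients of such a combination, and put $w_i=\sum_{s\ge i}\lambda_s$. Then $(w_i)$ is non-increasing, and
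$$\sum_s\lambda_sV(s)=\sum_{i=1}^nv_iw_i,\qquad\sum_s\lambda_s\big(V(y)-V(y-s)\big)=\sum_{i=1}^yw_iv_{y+1-i}.$$
Concentrate each distribution on an admissible $y$ that maximizes the last sum. In part (a), the combined left-hand side becomes $L_nm_n$. In part (b), it becomes
$$\sum_{Y=1}^{Kn}a_{Y-1}^2m_{\min\{Y,n\}}\ge\sum_{k=1}^na_{k-1}^2m_k+3m_n,$$
by (2). In both cases Proposition 10 completes the proof. ∎

**Theorem 11.** *On single bursts, the optimal randomized prefix ratio is exactly $L_B$, for every $B\ge1$.*

*Proof.* The lower bound is Theorem 6. For the upper bound, keep the $B$ highest-ranked packets during the arrival phase, and let $v_1\ge\dots\ge v_B$ be their values, padded with zeros. Draw $y$ from the distribution of Lemma 7(a), and retain the best $y$ packets. By step $t$ this transmits at least $V(y)-V(y-t)$, while $Q_t=V(\min\{t,B\})$. ∎

### 4.2 Analysis of the Helper Policies

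We begin by showing that later arrivals cannot delay value that is already in the buffer. A *moment of step $r$* is a time before the transmission of step $r$ at which no arrival is being processed.

**Proposition 12.** *Suppose that the buffer holds a set $X$ of $k$ packets at a moment of step $r$.*

*(a) If $k\le Y$ and $\mathrm{Greedy}(Y)$ is run from then on, it transmits in each of the steps $r,\dots,r+k-1$. These packets can be matched one-to-one with $X$ so that each is at least as valuable as its partner.*

*(b) If $v(X)\ge M$ and $\mathrm{Cap}(M)$ is run from then on, it transmits value at least $M$ in these steps.*

*Proof.* Mark the packets of $X$. When a marked packet is discarded, move its mark to the first unmarked packet in the buffer. If there is none, delete the mark. The marked packets always form a prefix of the buffer, so none remains after step $r+k-1$. Only a lowest-ranked packet is ever discarded, so a mark never moves to a less valuable packet.

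In (a), there are $Y+1>k$ packets present at each discard. No mark is deleted, and the marks give the matching.

In (b), suppose a mark is deleted. The remaining packets are all marked and number fewer than $B$, so the discard rule ensures that their value is at least $M$. Thus the marked packets, transmitted or buffered, always have total value at least $M$. ∎

**Proposition 13.** *Suppose that a set $P$ of $k\le B$ packets with $v(P)\ge2M$ arrives during steps $r,\dots,r'$. Then $\mathrm{Cap}(M)$ transmits value at least $M$ during steps $r,\dots,r'+k-1$.*

*Proof.* Suppose not. By Proposition 12(b), the following holds.

> $(*)$ At no moment of steps $r,\dots,r'$ does the buffer consist of at most $k$ packets of total value at least $M$.

By the discard rule, every proper subset of the buffer has value less than $M$ at every moment. Together with $(*)$, this shows that any set of at most $k$ buffered packets has value less than $M$ at the moments of steps $r,\dots,r'$.

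Give a token to each packet of $P$ when it arrives. Whenever a packet is discarded during steps $r,\dots,r'$, at least $k$ packets remain. Otherwise the remaining packets would have value at least $M$, and this would still hold once the current arrival had been processed, contradicting $(*)$. A discarded packet can therefore always pass its token to a buffered packet that has no token, and that packet is at least as valuable.

After the arrival phase of step $r'$, the token holders have total value at least $2M$. Those already transmitted have value less than $M$ by assumption. Those in the buffer number at most $k$, so they also have value less than $M$. This is a contradiction. ∎

The *backlog* of a $t$-feasible set is the largest total value in its buffer at the end of a step. We now apply buffer clearing, as used in [11], to the offline schedule. This halves its backlog, and one helper pays for the cleared packets.

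**Proposition 14.** *If $S$ is $t$-feasible with backlog at most $4M$, then some $S'\subseteq S$ has backlog at most $2M$ and satisfies*
$$v(S)\le v(S')+12\,v(\mathrm{Cap}(M)_{\le t}).$$

*Proof.* Accept the packets of $S$, but clear the buffer whenever its value exceeds $2M$ at the end of a step. Let $S'$ be the set that this run transmits. By Fact 1, its backlog is at most $2M$.

Let $\tau_1<\dots<\tau_q$ be the clearing steps and $P_1,\dots,P_q$ the cleared sets. Put $\tau_0=0$ and $\tau_{q+1}=\tau_{q+2}=t$. Both this run and the schedule $S$ always hold a suffix of the packets of $S$ that have arrived, and by induction the suffix held by this run is never longer. Hence $P_j$ lies in the buffer of $S$ at the end of step $\tau_j$, and $2M<v(P_j)\le4M$.

Let $e_j$ be the step in which $S$ transmits the last packet of $P_j$. Then $\tau_j+|P_j|\le e_j\le t$. Moreover, $e_j\le\tau_{j+2}$. This is immediate if $j+2>q$. Otherwise, $e_j>\tau_{j+2}$ would mean, by the FIFO order, that $S$ holds all of $P_{j+1}\cup P_{j+2}$ at the end of step $\tau_{j+2}$. That set has value more than $4M$.

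The set $P_j$ arrives during $(\tau_{j-1},\tau_j]$. By Proposition 13, $\mathrm{Cap}(M)$ transmits at least $M$ during $(\tau_{j-1},\tau_{j+2}]$. Each step lies in at most three of these intervals, so $qM\le3\,v(\mathrm{Cap}(M)_{\le t})$. Finally, $v(S\setminus S')\le4Mq$. ∎

**Proposition 15.** *If $S$ is $t$-feasible with backlog at most $M$, then*
$$v(S)\le2\sum_{Y\in\mathcal Y}v(\mathrm{Greedy}(Y)_{\le t})+\Lambda M(1+\ln B).$$

*Proof.* Fix $\theta>0$. By Fact 1, the schedule $S_\theta$ holds at most $\lfloor M/\theta\rfloor$ packets at the end of a step. It therefore never holds more than $\min\{B,1+\lfloor M/\theta\rfloor\}$ packets. Let $Y=Y_\theta$ be the least element of $\mathcal Y$ that is at least this large. A packet of $S_\theta$ that arrives in step $r$ is transmitted by $S_\theta$ no later than step $\min\{t,r+Y-1\}$.

Let $g$ be the number of heavy packets that $\mathrm{Greedy}(Y)$ transmits by step $t$. Each heavy arrival is of one of two kinds.

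- It increases the number of heavy packets held by $\mathrm{Greedy}(Y)$. At most $g+Y-1$ arrivals up to step $t$ are of this kind.
- It finds $Y$ heavy packets in that buffer. If this happens in step $r$, then by Proposition 12(a) the policy transmits heavy packets in all of the steps $r,\dots,r+Y-1$.

Thus $S_\theta$ transmits each of its packets of the second kind in a step of $[t]$ in which $\mathrm{Greedy}(Y)$ also transmits a heavy packet. There are at most $g$ such packets, so
$$|S_\theta|\le2g+Y_\theta-1.$$

Now bound $g$ by the sum of the corresponding counts over all of $\mathcal Y$, and integrate over $\theta$. We have $Y_\theta=1$ for $\theta>M$. For $\theta\le M$ we have $Y_\theta\le\min\{B,\Lambda M/\theta\}$, because the element of $\mathcal Y$ preceding $Y_\theta$, if any, is at most $M/\theta$. Hence
$$\int_0^\infty(Y_\theta-1)\,d\theta\le B\cdot\frac MB+\int_{M/B}^M\frac{\Lambda M}{\theta}\,d\theta\le\Lambda M(1+\ln B).\qquad∎$$

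*Proof of Lemma 8.* A $t$-feasible set of value $Q_t$ has backlog at most $\Lambda z\le4M_I$. Apply Proposition 14 with $M_I,M_{I-1},\dots,M_1$ in turn. The remaining set has backlog at most $2M_1=z/(\Lambda(1+\ln B))$, and Proposition 15 bounds its value with additive term $z$. ∎

### 4.3 Analysis of the Prefix Ratio

**Theorem 16.** *As $B\to\infty$, Algorithm 2 has prefix ratio at most*
$$\frac{\ln B}{\pi}+O\big(\sqrt{\log B\log\log B}\big).$$
*Consequently, the optimal randomized prefix ratio is $(1/\pi+o(1))\ln B$, for both online and clairvoyant algorithms.*

*Proof.* Fix an input and a step $t$ with $Q_t>0$, and condition on $\xi$. Let $j$ be the epoch containing $t$, let $r$ be its first step, and put $s=t-r+1$. Then $Q_{r-1}<z_j$. Let $V$ and $n$ be as computed in step $r$; they do not depend on the role. Let $Q'$ be the largest value of a $t$-feasible set of packets that arrive after step $r$.

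*The optimum.* The best $\min\{s,B\}$ packets that have arrived by step $r$ form a $t$-feasible set. Hence $V(\min\{s,B\})\le Q_t<z_{j+1}$. By the choice of $n$, this gives $\min\{s,B\}=\min\{s,n\}$.

Any schedule transmits value at most $Q_{r-1}$ before step $r$. During steps $r,\dots,t$, it transmits at most $\min\{s,B\}$ packets that had arrived by step $r$. By Fact 1, its other packets up to step $t$ have value at most $Q'$. Therefore
$$Q_t\le z_j+V(\min\{s,n\})+Q'.\tag{4}$$

*The helper roles.* We have $Q'\le Q_t<\Lambda z_j$. Apply Lemma 8 to the arrivals after step $r$. It shows that the helper roles contribute at least
$$Q'-z_j\tag{5}$$
to $W\cdot\mathbb E[v(\mathrm{ALG}_{\le t})\mid\xi]$.

*The main roles.* Fix a role $Y\le Kn$ and the number $y\le\min\{Y,n\}$ drawn in step $r$. Let $T$ consist of the $y$ highest-ranked packets that have arrived by step $r$, or all of them if there are fewer. Then $v(T)=V(y)$. Just before the partial clearing in step $r$, a packet can be absent from the buffer for three reasons.

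- It was discarded by the greedy rule. It is then outranked by $\min\{Y,B\}\ge y$ packets, so it is not in $T$.
- It was transmitted. Such packets have total value at most $Q_{r-1}<z_j$.
- It was removed by the partial clearing of an epoch $i<j$. Let $n_i$ and $V_i$ be the quantities computed then. Since $Y\le Kn_i$, the whole buffer had value at most $KV_i(n_i)<Kz_{i+1}$. As $\Lambda\ge2$, these losses sum to at most $2Kz_j$.

The retained set $X$ therefore satisfies $|X|\le y$ and $v(X)\ge V(y)-(2K+1)z_j$.

No further partial clearing occurs up to step $t$. By Proposition 12(a), the transmissions in steps $r,\dots,t$ account for all but at most $\max\{0,y-s\}$ packets of $X$. The unmatched packets have value at most $V(y-s)$. So role $Y$ transmits at least
$$V(y)-V(y-s)-(2K+1)z_j$$
by step $t$. By Lemma 7(b), the main roles contribute at least
$$V(\min\{s,n\})-(2K+1)L_{KB}\,z_j\tag{6}$$
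to $W\cdot\mathbb E[v(\mathrm{ALG}_{\le t})\mid\xi]$.

*Averaging over the shift.* Let $D=(2K+1)L_{KB}+2=O(\log B)$. Combining (4), (5) and (6), and using that transmitted value is non-negative, we obtain
$$W\cdot\mathbb E[v(\mathrm{ALG}_{\le t})\mid\xi]\ge\max\{0,\,Q_t-Dz_j\}.$$
Now $z_j=Q_t\Lambda^{-\varphi}$, where $\varphi$ is the fractional part of $\log_\Lambda Q_t-\xi$ and is uniform on $[0,1)$. Hence
$$W\cdot\mathbb E[v(\mathrm{ALG}_{\le t})]\ge Q_t\Big(1-\int_0^1\min\{1,D\Lambda^{-\varphi}\}\,d\varphi\Big)\ge(1-\delta)\,Q_t,$$
where
$$\delta=\frac{1+\ln D}{\ln\Lambda}=O\Big(\sqrt{\frac{\log\log B}{\log B}}\Big).$$
For large $B$ the prefix ratio is thus at most $W/(1-\delta)$. Since $W=L_{KB}+12N=\frac1\pi\ln B+O(\sqrt{\log B\log\log B})$, the upper bound follows. Theorem 6 gives the matching lower bound. ∎

A baseline for a monitor should ideally be good both at the end and along the way. This requires randomization.

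**Corollary 17.** *Let $B\ge2$, and let $\mathcal A$ be an online algorithm that is strictly $\beta$-competitive for the final total, where $\beta>1$.*

*(a) For every $\varepsilon\in(0,1)$, some randomized online algorithm is $\beta/(1-\varepsilon)$-competitive and has prefix ratio $O(\varepsilon^{-1}\log B)$.*

*(b) If $\mathcal A$ is deterministic, its prefix ratio is at least $(B-1)/(\beta-1)$.*

*Proof.* For (a), run $\mathcal A$ with probability $1-\varepsilon$. Otherwise run Algorithm 2, or Algorithm 1 if $B$ is below a fixed constant.

For (b), suppose that $\mathcal A$ has finite prefix ratio $R$. Present a single burst of $B-1$ packets of value $1$ followed by one of value $h>R$. The algorithm must transmit the last packet in step 1, so $\beta\ge1+(B-1)/h$. Now let $h$ tend to $R$. ∎

## 5 Conclusion and Open Problems

Tracking the optimum at every step costs a preemptive FIFO buffer a factor of exactly $(1+\sqrt{4B-3})/2$ deterministically, and $(1/\pi+o(1))\ln B$ with randomization. Both lower bounds come from a single burst that is known in advance. The cost is therefore caused by the FIFO order. Ignorance of future arrivals adds nothing to it in the deterministic case, and at most a lower-order term in the randomized case.

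That lower-order term remains open. We do not know whether the randomized online ratio equals $L_B$ for every $B$, or even $L_B+O(1)$. The constants in the error term of Theorem 16 are large, so a simpler algorithm for moderate capacities would also be useful. Finally, we have not determined whether the lower bound $\log_4(B/2)$ is asymptotically tight for comparison-based algorithms. A natural candidate is $\mathrm{Greedy}(Y)$ with $\log Y$ chosen uniformly.

## References

1. N. Andelman. Randomized queue management for DiffServ. In *SPAA*, 2005.
2. Y. Azar and Y. Richter. The zero-one principle for switching networks. In *STOC*, 2004.
3. S. R. Balseiro, C. Kroer, and R. Kumar. Online resource allocation under horizon uncertainty. arXiv:2206.13606.
4. F. Y. L. Chin, M. Chrobak, S. P. Y. Fung, W. Jawor, J. Sgall, and T. Tichý. Online competitive algorithms for maximizing weighted throughput of unit jobs. *Journal of Discrete Algorithms*, 4(2), 2006.
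5. M. Chrobak and C. Kenyon-Mathieu. Competitiveness via doubling. *ACM SIGACT News*, 37(4), 2006.
6. K. Dvijotham, H. B. McMahan, K. Pillutla, T. Steinke, and A. Thakurta. Efficient and near-optimal noise generation for streaming differential privacy. arXiv:2404.16706.
7. M. Englert and M. Westermann. Lower and upper bounds on FIFO buffer management in QoS switches. *Algorithmica*, 53(4):523–548, 2009.
8. A. Fiat, Y. Mansour, and U. Nadav. Competitive queue management for latency sensitive packets. In *SODA*, 2008.
9. Y. Gafni and A. Yaish. Scheduling with time discounts. arXiv:2402.08549.
10. R. Hassin and S. Rubinstein. Robust matchings. *SIAM Journal on Discrete Mathematics*, 15(4), 2002.
11. W.-H. Hsieh and Y.-C. Liang. Asymptotically robust learning-augmented algorithms for preemptive FIFO buffer management. arXiv:2604.26349.
12. A. Kesselman, Z. Lotker, Y. Mansour, B. Patt-Shamir, B. Schieber, and M. Sviridenko. Buffer overflow management in QoS switches. *SIAM Journal on Computing*, 33(3):563–583, 2004.
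13. A. Kesselman, Y. Mansour, and R. van Stee. Improved competitive guarantees for QoS buffering. *Algorithmica*, 43:63–80, 2005.
14. E. Landau. Abschätzung der Koeffizientensumme einer Potenzreihe. *Archiv der Mathematik und Physik*, 21, 1913.
15. Y.-C. Liang, C. Stein, and H.-T. Wei. Learning-augmented online packet scheduling with deadlines. arXiv preprint, 2023.
16. M. Matolcsi and C. Vinuesa. Improved bounds on the supremum of autoconvolutions. arXiv:0907.1379.
17. A. Schinzel and W. M. Schmidt. Comparison of $L^1$- and $L^\infty$-norms of squares of polynomials. *Acta Arithmetica*, 104, 2002.
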